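# THE MEAN SQUARE ERROR OF A TWO-DIMENSIONAL SMOOTHING SPLINE AT FINITE RESOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, least squares with a Dirichlet penalty has no minimizer unless the resolution is limited. We attach each of $N$ observations to a disc of radius $\delta\le N^{-1/2}$. The error is then governed by $\mu=\lambda+(2\pi N)^{-1}\log(N^{-1/2}/\delta)$ in place of the smoothing parameter $\lambda$. When $\mu\to0$ and $N\mu\to\infty$, we find the leading term of the integrated mean square error on a Lipschitz domain or a torus. The design density is bounded above and below. The regression function may be any bounded function if the design is random, and any Lipschitz function if it is fixed and regular.

## INTRODUCTION

The mean square error of a smoothing spline on an interval is well understood, including the influence of the end points (see WAHBA [16] and RICE and ROSENBLATT [12]). In $d$ dimensions, with a penalty on derivatives of order $m$, rates of convergence are known when $2m>d$ (see COX [3] and UTRERAS [15]). The simplest penalty in the plane falls just outside this theory. Consider observations

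$$y_j=f(x_j)+\varepsilon_j,\qquad j=1,\dots,N,$$

at points of a region $\Omega$. Given the $x_j$, the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. ROSENBLATT [13] took a square lattice on the unit torus and estimated $f$ by minimizing

$$\frac1N\sum_j(y_j-g(x_j))^2+\lambda D(g),\qquad D(g)=\int_\Omega|\nabla g|^2. \tag{1}$$

(His parameter is our $4\pi^2\lambda$.) His Theorem 1 states that, as $\lambda\to0$, the integrated variance tends to zero exactly when $N\lambda\to\infty$, and is then asymptotic to $\sigma^2/(4\pi N\lambda)$. His Theorem 2 evaluates the integrated squared bias under conditions on the Fourier coefficients of $f$.

These statements cannot be taken literally. Narrow peaks fit any data at an arbitrarily small cost in $D$, so (1) has no minimizer unless the data are constant (see GREEN and SILVERMAN [7]). In [13] the difficulty appears in the series $r_{jk}$, which diverges logarithmically. The resolution has to be limited, and we shall find exactly how this affects the error.

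Let $\Omega$ be the unit torus or a bounded connected Lipschitz domain in the plane, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Put $h=N^{-1/2}$. Let $p$ be a probability density on $\Omega$ with $0<p_0\le p\le p_1<\infty$. The design is of one of two kinds.

**(R)** The $x_j$ are independent with density $p$.

**(F)** The $x_j$ are nonrandom and at least $c_0h$ from each other and from $\partial\Omega$. Moreover $\Omega$ is partitioned into sets $S_j\subset B(x_j,h/c_0)$ with $\int_{S_j}p=1/N$.

The lattice of [13] satisfies (F). For $0<\delta\le h$ let $\nu_j$ be the uniform distribution on $\Omega\cap B(x_j,\delta)$. For $\lambda>0$ our spline $g$ minimizes

$$\frac1N\sum_j\int(y_j-g)^2d\nu_j+\lambda D(g) \tag{2}$$

over $H^1(\Omega)$. Set

$$T=N\lambda+\frac1{2\pi}\log\frac h\delta,\qquad \mu=\frac TN, \tag{3}$$

and let $f_\mu$ minimize $\int p(f-v)^2+\mu D(v)$ over $v\in H^1(\Omega)$. We prove that if $\mu\to0$ and $T\to\infty$, however slowly, then

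$$E\|g-f\|^2=(1+o(1))\Big\{\frac{\sigma^2|\Omega|}{4\pi T}+\|f-f_\mu\|^2\Big\}. \tag{4}$$

Under (R) this holds for every bounded measurable $f$, and under (F) for every Lipschitz $f$. The condition $T\to\infty$ is necessary for the variance to vanish, but $N\lambda\to\infty$ is not. The leading term of the variance does not depend on $p$. On the lattice we also keep (1) and restrict the frequencies of $g$ instead. The same $\mu$ appears, and we find exactly when the formulas of [13] are valid.

The closest statistical results known to us concern discrete versions of $D$. SADHANALA, WANG and TIBSHIRANI [14] treat grids, and GREEN, BALAKRISHNAN and TIBSHIRANI [6] treat neighborhood graphs. They obtain minimax orders of magnitude, not leading constants.

Several ideas used here are due to others. Local averaging is the usual way of handling a logarithmic covariance in spatial statistics (see BESAG and MONDAL [1]). That a narrow spike in a kernel acts as a ridge parameter was exploited by HAAS et al. [8]. The replacement of many small obstacles by a potential proportional to their capacity goes back to KAC [9], RAUCH and TAYLOR [11] and CIORANESCU and MURAT [2]. Operator estimates for it are in KHRABUSTOVSKYI and POST [10]. We borrow the logarithmic test function from this literature, and also the idea of setting clustered obstacles aside (see GIUNTI, HÖFER and VELÁZQUEZ [5]). Operator convergence alone does not give (4). The variance is a Hilbert–Schmidt norm, and the bias needs an estimate relative to $\|f-f_\mu\|$.

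## THE SMOOTHING SPLINE

The origin of (3) is easily seen on the $n\times n$ lattice in the torus, where $N=n^2$. Take $n$ odd and put

$$\Lambda=\{\xi\in\mathbb Z^2:|\xi|_\infty<n/2\},\qquad \hat y_\xi=\frac1N\sum_jy_je^{-2\pi i\xi\cdot x_j},\qquad\gamma_\xi=\frac1{4\pi^2|\xi|^2}.$$

Given an integer $K\ge1$, the *truncated spline* minimizes (1) over trigonometric polynomials with frequencies $\xi+nl$, where $\xi\in\Lambda$ and $|l|_\infty<K$. For this spline we put $\delta=h/K$ in (3). As in [13], the problem separates in $\xi$. One finds $g_0=\hat y_0$, $g_{nl}=0$ for $l\ne0$, and for $\xi\ne0$

$$g_{\xi+nl}=\frac{\gamma_{\xi+nl}}{\mu_\xi+\gamma_\xi}\,\hat y_\xi,\qquad\mu_\xi=\lambda+\sum_{0<|l|_\infty<K}\gamma_{\xi+nl}. \tag{5}$$

Since $4\pi^2N\gamma_{\xi+nl}=|l|^{-2}+O(|l|^{-3})$ for $l\neq0$, we have, uniformly in $\xi$,

$$\mu_\xi=\lambda+\frac{\log K+O(1)}{2\pi N}=\mu(1+O(T^{-1})),\qquad\sum_{l\ne0}\gamma_{\xi+nl}^2=O(N^{-2}). \tag{6}$$

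We now turn to (2). Let $A$ be the self-adjoint operator of the form $D$ on $H^1(\Omega)$, that is, $-\Delta$ with Neumann or periodic conditions. For a bounded $W\ge0$ with $\int W>0$, write $G_W=(A+W)^{-1}$. Then $G_WW=1$. By the maximum principle, if $\phi\ge0$ then $G_W\phi$ is nonnegative and decreases as $W$ increases.

Put $V_j=(N\lambda)^{-1}d\nu_j/dx$ and $V=\sum V_j$. The Euler equation of (2) gives

$$g=\sum_jy_jw_j,\qquad w_j=G_VV_j\ge0,\qquad\sum_jw_j=1. \tag{7}$$

With $G=G_{p/\mu}$ we have $f_\mu=G(pf/\mu)$ and

$$\|G\phi\|\le C\mu\|\phi\|,\qquad D(G\phi)\le C\mu\|\phi\|^2,\qquad\|AG\phi\|\le C\|\phi\|. \tag{8}$$

Here and below $C,c,T_0$ are positive constants depending only on $\Omega,p_0,p_1,c_0$. In the rest of this section we assume $\mu\le1$ and $T\ge T_0$, with $T_0$ large. We shall replace the irregular part of the design by a continuous potential, analyze the modified problem, and then bound the effect of the replacement.

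*Scales and cells.* Put $r=hT^{1/8}$, so that $r^2=\mu T^{-3/4}$ and $r\le N^{-3/8}$. There are two cases.

Case 1: $2\delta>hT^{-4}$. Put $s=\delta$ and $m_j=\nu_j$.

Case 2: $2\delta\le hT^{-4}$. Put $s=hT^{-4}$, and let $m_j$ be uniform on the circle $|x-x_j|=s$.

In both cases set

$$\kappa=\frac1{2\pi}\log\frac s\delta,\qquad T'=N\lambda+\kappa=T-O(\log T),\qquad\psi_j=\min\Big\{\kappa,\frac1{2\pi}\log^+\frac s{|x-x_j|}\Big\}.$$

Then $D(\psi_j)\le\kappa$ and $\|\psi_j\|\le Cs$. In Case 1 both $\kappa$ and $\psi_j$ vanish.

Partition $\Omega$ into the Voronoi cells $Q$ of a maximal $r$-separated set of points $x_Q$. Each cell has area of order $r^2$, and the sets $Q^+=\Omega\cap B(x_Q,2r)$ have bounded overlap. Let $N_Q$ be the number of design points in $Q$. Call $Q$ *good* if

$$\Big|\frac{N_Q}N-\int_Qp\Big|\le T^{-1/12}\int_Qp$$

and if, in Case 2, each design point in $Q$ is farther than $2s$ from all other design points and farther than $s$ from $\partial\Omega$. Let $I$ index the points in good cells and $J$ the remaining points. Let $Z$ be the union of the cells that are not good. We claim that

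$$\beta=|Z|+|J|/N\quad\text{satisfies}\quad E\beta\le CT^{-3/2}. \tag{9}$$

Under (F), put $Q'=\bigcup_{x_j\in Q}S_j\subset Q^+$. The symmetric difference of $Q$ and $Q'$ lies within $h/c_0$ of the boundary of a convex Voronoi region, so its area is at most $Chr$. Since $h/r=T^{-1/8}$, all cells are good.

Under (R), Bernstein's inequality and a union bound show that a cell fails to be good with probability at most

$$2\exp(-cT^{1/12})+CN^2r^2(hT^{-4})^2+CNr\,hT^{-4}\le CT^{-3}.$$

As $EN_Q^2\le C(Nr^2)^2$, the Schwarz inequality gives (9). From now on the design is held fixed, except where an expectation is written.

Let $\bar v_Q$ be the mean of $v$ on $Q$ with weight $p$. Let $\bar v$ be the corresponding step function, and put $\bar v_j=\bar v(x_j)$. The definition of a good cell gives

$$\sum_I\bar v_j^2\le CN\|v\|^2,\qquad\Big|\frac1N\sum_I\bar u_j\bar v_j-\int_{\Omega\setminus Z}p\,\bar u\bar v\Big|\le CT^{-1/12}\|u\|\,\|v\|. \tag{10}$$

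A function $v\in H^1(\Omega)$ on a Lipschitz domain extends to the plane with Dirichlet integral at most $CD(v)$. Poincaré's inequality on discs therefore yields

$$\sum_Q\int_{Q^+}(v-\bar v_Q)^2\le Cr^2D(v). \tag{11}$$

For $j\in I$ and $x_j\in Q$, apply Poincaré's inequality on discs about $x_j$ whose radii double from $s$ to $r$. In Case 2 use also the trace inequality on the smallest disc. This bounds $\int(v-\bar v_j)^2dm_j$ by $C\log^2T\int_{B(x_Q,2r)}|\nabla v|^2$. A good cell contains at most $CT^{1/4}$ points, and so

$$\sum_I\int(v-\bar v_j)^2dm_j\le CT^{1/3}D(v). \tag{12}$$

Write $\nu_j(v)$ and $m_j(v)$ for the integrals of $v$. For $j\in I$,

$$\nu_j(v)-m_j(v)=D(v,\psi_j)+R_j(v),\qquad\sum_IR_j(v)^2\le CD(v). \tag{13}$$

In Case 1 this is trivial. In Case 2, $D(v,\psi_j)$ is the mean of $v$ on the circle of radius $\delta$ minus $m_j(v)$. Thus $R_j(v)$ is the difference between the means of $v$ on $B(x_j,\delta)$ and on its boundary. Its square is at most $C\int_{B(x_j,\delta)}|\nabla v|^2$, and these discs are disjoint.

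*The modified problem.* Define

$$U=\frac p\mu1_Z,\qquad\tilde V=\sum_IV_j+U,\qquad\tilde G=G_{\tilde V},\qquad\mathcal E(v)=D(v)+\int\tilde Vv^2.$$

Put $\tilde w_j=\tilde GV_j$ for $j\in I$ and $\tilde w_j=0$ for $j\in J$.

The $\psi_j$, $j\in I$, have disjoint supports, and $\nu_j(v)^2\le N\lambda\int V_jv^2$. Hence (13) gives $\sum_Im_j(v)^2\le CT\mathcal E(v)$. By (12) the same bound holds for $\sum_I\bar v_j^2$, and therefore $\int_{\Omega\setminus Z}\bar v^2\le C\mu\mathcal E(v)$. Using (11) off $Z$ and the term $U$ on $Z$, we obtain

$$\|v\|^2\le C\mu\,\mathcal E(v). \tag{14}$$

Let $\|\phi\|=1$ and $u=\tilde G\phi$. Since $\mathcal E(u)=\int u\phi$,

$$\|u\|\le C\mu,\qquad\mathcal E(u)\le C\mu. \tag{15}$$

For $j\in I$ put $a_j=\int\tilde w_j\phi=\int V_ju$. The basic estimate is

$$\sum_Ia_j^2\le\frac CN,\qquad\sum_I\Big(a_j-\frac{\bar u_j}T\Big)^2\le\frac{CT^{-2/3}}N. \tag{16}$$

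To prove it, test the equation for $u$ against $\psi_j$. This function equals $\kappa$ on the support of $V_j$ and vanishes on the support of every other $V_k$. Hence

$$D(u,\psi_j)+\kappa a_j=\int(\phi-Uu)\psi_j.$$

Since $\nu_j(u)=N\lambda a_j$, (13) becomes

$$T'a_j-m_j(u)=\int(\phi-Uu)\psi_j+R_j(u).$$

The squares of the right sides sum to at most $C(s^2+\mu)\le C\mu$. With (12) this gives $\sum_I(T'a_j-\bar u_j)^2\le CT^{1/3}\mu$. By (10) and (15), $\sum_I\bar u_j^2\le CT\mu$. The first part of (16) follows, and then so does the second, because $T-T'=O(\log T)$.

By duality, the first part of (16) says that for all real $c_j$

$$\Big\|\sum_Ic_j\tilde w_j\Big\|^2\le\frac CN\sum_Ic_j^2. \tag{17}$$

We need two further consequences. For $b\in L^2(\Omega)$ and $v$ in the domain of $A$,

$$\Big\|\tilde G\Big(\sum_I\bar b_jV_j-1_{\Omega\setminus Z}\frac{pb}\mu\Big)\Big\|\le CT^{-1/12}\|b\|, \tag{18}$$

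$$\Big\|\tilde G\sum_I(v-\bar v_j)V_j\Big\|^2\le CT^{-2/3}\{\mu D(v)+\mu^2\|Av\|^2\}. \tag{19}$$

The inner product of the function in (18) with $\phi$ is $\sum_I\bar b_ja_j-\mu^{-1}\int_{\Omega\setminus Z}pbu$. Replacing $a_j$ by $\bar u_j/T$ costs $CT^{-1/3}\|b\|$, by (16). Replacing $u$ by $\bar u$ in the integral costs $CT^{-3/8}\|b\|$, by (11) and (15). After this $b$ may be replaced by $\bar b$, and (10) proves (18).

In Case 1 we have $N\lambda\ge T/2$. The Schwarz inequality, (12) and (15) then give

$$\Big(\sum_I\int V_j(v-\bar v_j)u\Big)^2\le\mathcal E(u)\sum_I\int V_j(v-\bar v_j)^2\le CT^{-2/3}\mu D(v),$$

which implies (19). In Case 2 let $c_j$ be the supremum of $|v-\bar v_j|$ on $B(x_j,\delta)$. Since $\delta\le s/2$, Green's representation in $B(x_j,s)$ gives

$$c_j^2\le C\int(v-\bar v_j)^2dm_j+Cs^2\int_{B(x_j,s)}(Av)^2.$$

The function in (19) is bounded in modulus by $\sum_I c_j\tilde w_j$. So (17) and (12) complete the proof of (19).

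Finally take $v=G\phi$. Then

$$(A+\tilde V)(u-v)=1_{\Omega\setminus Z}\,pv/\mu-\sum_IvV_j.$$

Apply (18) with $b=v$, together with (19) and (8). This gives

$$\|\tilde G\phi-G\phi\|\le CT^{-1/12}\mu. \tag{20}$$

*Return to the original design.* We show that there is a function $z\ge0$ with

$$\sum_j|w_j-\tilde w_j|+\tilde GU\le2z,\qquad\|z\|^2\le C\beta. \tag{21}$$

For $j\in I$ let $w_j^\circ=G_{V+U}V_j$, and put $z=1-\sum_Iw_j^\circ$. By monotonicity, $w_j^\circ\le\min(w_j,\tilde w_j)$. Each of the two expressions

$$\sum_I(w_j-w_j^\circ)+\sum_Jw_j,\qquad\sum_I(\tilde w_j-w_j^\circ)+\tilde GU$$

has nonnegative terms and equals $z$. This proves the first inequality.

Next, $0\le z\le1$, and $z$ minimizes

$$\Phi(v)=D(v)+\sum_I\int V_jv^2+\int\Big(\sum_JV_j+U\Big)(1-v)^2.$$

Try $v=\max_J\psi_j/T'$, with $v=0$ if $J$ is empty. This function takes values in $[0,1]$. It equals $\kappa/T'$ on the discs $B(x_j,\delta)$, $j\in J$, and vanishes on those with $j\in I$. Thus

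$$\Phi(z)\le|J|\,\frac{\kappa+N\lambda}{T'^2}+\int U\le\frac{C\beta}\mu.$$

Since $\mathcal E(z)\le\Phi(z)+\int U$, the second inequality in (21) follows from (14).

## THE RESULTS

Let $g_f=\sum f(x_j)w_j$ be the mean of $g$ given the design. Then $E\|g-f\|^2=\mathcal V+\mathcal B$, where

$$\mathcal V=\sigma^2E\sum_j\|w_j\|^2,\qquad\mathcal B=E\|g_f-f\|^2$$

are the integrated variance and the integrated squared bias. We begin with the variance.

**THEOREM 1.** *Assume* (R) *or* (F). *Let $g$ minimize* (2), *with $\lambda>0$ and $0<\delta\le h$ varying so that $\mu\to0$ as $N\to\infty$. Then $\mathcal V\to0$ if and only if $T\to\infty$. In that case*

$$\mathcal V=(1+o(1))\,\frac{\sigma^2|\Omega|}{4\pi N\lambda+2\log(h/\delta)}. \tag{22}$$

Suppose first that $T\to\infty$. Let $\phi_k$ be orthonormal eigenfunctions of $A$, with eigenvalues $\theta_k$. The heat kernel of $A$ is at most $C/t$ for $0<t\le1$ (see DAVIES [4], Section 2.4). Hence for $t\ge1$

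$$\sum_{\theta_k\le t}\phi_k(x)^2\le Ct,\qquad\sum_{\theta_k>t}\theta_k^{-2}\phi_k(x)^2\le C/t, \tag{23}$$

the second bound following from the first by dyadic summation. Taking $t=1/\mu$ and using (8), we get $|G\phi(x)|\le C\mu^{1/2}\|\phi\|$. So $G\phi(x)=\int\Gamma_x\phi$ for a kernel with $\|\Gamma_x\|^2\le C\mu$. Put

$$H(\mu)=\frac1\mu\int p(x)\|\Gamma_x\|^2dx=\frac1\mu\sum_k\int p\,(G\phi_k)^2.$$

We shall compare $T\sum\|\tilde w_j\|^2$ with $H(\mu)$, splitting the spectrum at $t=T^{1/24}/\mu$. For $\|\phi\|=1$, (16), (10), (11) and (20) give

$$T\sum_I\Big(\int\tilde w_j\phi\Big)^2=\frac1\mu\int_{\Omega\setminus Z}p\,(G\phi)^2+O(T^{-1/12}\mu). \tag{24}$$

There are at most $Ct$ eigenvalues $\theta_k\le t$. The errors in (24) for the corresponding $\phi_k$ therefore add up to $O(T^{-1/24})$.

For the high frequencies write

$$A\tilde w_j=V_j(1-\tilde w_j)-(\tilde V-V_j)\tilde w_j.$$

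Both products are nonnegative, and they have the same integral $q_j$ because $\int A\tilde w_j=0$. Moreover

$$q_j=\min_v\Big\{D(v)+\int V_j(1-v)^2+\int(\tilde V-V_j)v^2\Big\},$$

the minimum being attained at $\tilde w_j$. The choice $v=\psi_j/T'$ gives

$$q_j\le\frac1{T'}+\frac{Cs^2}{\mu T'^2}\le\frac CT.$$

Thus $\int|A\tilde w_j|\le C/T$. Minkowski's inequality and (23) now yield

$$T\sum_I\sum_{\theta_k>t}\Big(\int\tilde w_j\phi_k\Big)^2\le\frac{CN}{Tt}=CT^{-1/24}.$$

The operator $AG$ and its adjoint are bounded, so $\|G\phi_k\|\le C/\theta_k$. The terms of $H(\mu)$ with $\theta_k>t$ therefore also contribute $O(T^{-1/24})$. The part of $H(\mu)$ coming from $x\in Z$ is $O(|Z|)$. Altogether,

$$T\sum_j\|\tilde w_j\|^2=H(\mu)+O(T^{-1/24}+|Z|).$$

By (21), $\sum\|w_j-\tilde w_j\|^2\le C\beta$. Since $H$ is bounded, (9) gives

$$T\mathcal V=\sigma^2\{H(\mu)+O(T^{-1/24})\}.$$

It remains to find the limit of $H$. Let $x\in\Omega$ be a Lebesgue point of $p$, and let

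$$k(y)=\frac1{2\pi}K_0\big(|y-x|\sqrt{p(x)/\mu}\,\big)$$

be the fundamental solution of $-\Delta+p(x)/\mu$ in the plane. By Plancherel's theorem, $\int k^2=\mu/(4\pi p(x))$. Take a fixed smooth cutoff $\chi$ that equals one near $x$ and is supported in a small disc in $\Omega$. Applying $-\Delta+p/\mu$ to $\chi k$ shows that

$$\Gamma_x=\chi k-G\{\mu^{-1}(p-p(x))\chi k+F\},$$

where $F$ comes from the derivatives of $\chi$ and $\|F\|$ is exponentially small as $\mu\to0$. Rescale by $\sqrt\mu$ about $x$. The Lebesgue point property and the boundedness of $p$ give $\|(p-p(x))\chi k\|^2=o(\mu)$. By (8), $p(x)\|\Gamma_x\|^2/\mu\to1/(4\pi)$. Bounded convergence now gives $H(\mu)\to|\Omega|/(4\pi)$, and (22) follows.

For the converse, let $N_j$ be the number of design points within $3\delta$ of $x_j$, and let $W$ be the sum of their weights. Suppose that $B(x_j,2\delta)\subset\Omega$. In this disc $-\Delta W=V(1-W)\ge V_j(1-W)$. Let $\chi_j$ solve $-\Delta\chi_j=N\lambda V_j$ in the disc, with zero boundary values. On $B(x_j,\delta)$,

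$$\chi_j=\frac{\log2}{2\pi}+\frac{1-|x-x_j|^2/\delta^2}{4\pi}\in\Big[\frac1{10},1\Big].$$

So $(-\Delta+V_j)\chi_j\le(1+T)V_j$, and the maximum principle gives $W\ge\chi_j/(1+T)$. Therefore

$$\sum_kw_k^2\ge c(1+T)^{-2}N_j^{-1}\quad\text{on }B(x_j,\delta).$$

Since $\sum_jN_j^{-1}1_{B(x_j,\delta)}\le1$, it follows that

$$\sum_k\|w_k\|^2\ge c\,\delta^2(1+T)^{-2}{\sum_j}'N_j^{-2},$$

where the sum is over the $j$ with $B(x_j,2\delta)\subset\Omega$. Under either design the expected proportion of such $j$ tends to one, and $E(N_j\mid x_j)\le C$. Also $N\delta^2\ge e^{-4\pi T}$. By Jensen's inequality, for large $N$,

$$\mathcal V\ge c\,\sigma^2(1+T)^{-2}e^{-4\pi T}.$$

Thus $\mathcal V$ cannot tend to zero along a subsequence on which $T$ is bounded. This proves the theorem.

A fixed design sees $f$ only at prescribed points, so some aliasing term must enter the bias. Put

$$\omega(f)=\sum_j\int_{S_j}p\,(f-f(x_j))^2\ \text{ under (F)},\qquad\omega(f)=0\ \text{ under (R)}.$$

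**THEOREM 2.** *Assume* (R) *or* (F). *Let $g$ minimize* (2), *and let $f$ be measurable with $|f|\le M$. For all $\lambda>0$ and $0<\delta\le h$ such that $\mu\le1$ and $T\ge T_0$,*

$$E\|g_f-f_\mu\|^2\le CT^{-1/8}\Big\{\|f-f_\mu\|^2+\frac{M^2}T\Big\}+C\omega(f). \tag{25}$$

*Consequently, if $\mu\to0$ and $T\to\infty$, then* (4) *holds under* (R) *uniformly over $|f|\le M$. Under* (F) *it holds whenever $\omega(f)=o(T^{-1}+\|f-f_\mu\|^2)$, and in particular for every Lipschitz $f$.*

Put $v=f_\mu$, $b=f-v$ and $\Theta=\|b\|^2+M^2/T$. Then $\mu Av=pb$ and $|v|\le M$. Hence

$$\mu^2\|Av\|^2\le C\Theta,\qquad\mu D(v)=\int pbv\le CM\|b\|\le CT^{1/2}\Theta. \tag{26}$$

Writing $f=b+v$ and applying (11) to $v$, we also get

$$\sum_Q\int_{Q^+}(f-\bar f_Q)^2\le C\{\|b\|^2+r^2D(v)\}\le C\Theta. \tag{27}$$

Let $\tilde g=\sum_If(x_j)\tilde w_j+\tilde G(Uf)$. By (21) and (9),

$$E\|g_f-\tilde g\|^2\le CM^2T^{-3/2}\le CT^{-1/2}\Theta.$$

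With $d_j=f(x_j)-\bar f_j$, a direct calculation gives

$$(A+\tilde V)(\tilde g-v)=\Big\{\sum_I\bar b_jV_j-1_{\Omega\setminus Z}\frac{pb}\mu\Big\}-\sum_I(v-\bar v_j)V_j+\sum_Id_jV_j.$$

Apply $\tilde G$. By (18), (19) and (26), the first two terms have squared norm at most $CT^{-1/6}\Theta$. It remains to estimate $\sum_Id_j\tilde w_j$.

For any numbers $c_j$, pair $\sum_Ic_j\tilde w_j$ with a unit vector $\phi$ and use the second part of (16). Since $\sum_Q\bar u_Q^2\le C\mu^2/r^2$, this gives

$$\Big\|\sum_Ic_j\tilde w_j\Big\|^2\le\frac{CT^{-2/3}}N\sum_jc_j^2+\frac C{N^2r^2}\sum_Q\Big(\sum_{x_j\in Q}c_j\Big)^2. \tag{28}$$

The sums on the right may be taken over all points and all cells.

Under (R), for each $Q$ the variables $1_Q(x_j)d_j$ are independent with mean zero. With $c_j=d_j$, the expectation of the right side of (28) is thus at most

$$C\Big(T^{-2/3}+\frac1{Nr^2}\Big)\int p(f-\bar f)^2\le CT^{-1/4}\Theta.$$

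Under (F), write $d_j=d_j'+d_j''$, where

$$d_j'=N\int_{S_j}p\,(f(x_j)-f),\qquad d_j''=N\int_{S_j}p\,(f-\bar f_j).$$

By (17) and Jensen's inequality, the $d_j'$ contribute at most $C\omega(f)$. By (27), $N^{-1}\sum_j(d_j'')^2\le C\Theta$. Furthermore,

$$\Big(\sum_{x_j\in Q}d_j''\Big)^2=N^2\Big(\int(1_{Q'}-1_Q)\,p\,(f-\bar f_Q)\Big)^2\le CN^2hr\int_{Q^+}(f-\bar f_Q)^2.$$

So (28) bounds the contribution of the $d_j''$ by $C(T^{-2/3}+h/r)\Theta\le CT^{-1/8}\Theta$. This proves (25).

Under the stated conditions the right side of (25) is $o(T^{-1}+\|b\|^2)$. The triangle inequality then gives $\mathcal B=\|b\|^2+o(T^{-1}+\|b\|^2)$, and (4) follows from Theorem 1. For Lipschitz $f$ we have $\omega(f)=O(1/N)=o(1/T)$. The theorem is proved.

On the torus with $p=1$,

$$\|f-f_\mu\|^2=\sum_\xi|f_\xi|^2\Big(\frac{4\pi^2\mu|\xi|^2}{1+4\pi^2\mu|\xi|^2}\Big)^2. \tag{29}$$

This is the expression in Theorem 2 of [13], summed over all frequencies and with $\mu$ in place of $\lambda$. The next result shows that the same shift occurs when discs are replaced by a frequency cutoff.

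**THEOREM 3.** *Let $g$ be the truncated spline on the $n\times n$ lattice, with $n$ odd, and let $\mu\to0$ and $T\to\infty$. Let $f$ be continuous on the torus, and let $f^{(n)}$ be its trigonometric interpolant with frequencies in $\Lambda$. Then the integrated variance is asymptotic to $\sigma^2/(4\pi T)$, and*

$$\|Eg-f\|=(1+O(T^{-1}))\|f-f_\mu\|+O(\|f-f^{(n)}\|). \tag{30}$$

*Suppose further that $1<\eta<5/2$ and $f_{jk}=O((1+|j|)^{-\eta}(1+|k|)^{-\eta})$. Suppose also that $|j|^{2\eta}|f_{jk}|^2\to\alpha_k$ as $|j|\to\infty$ for each $k$, and $|k|^{2\eta}|f_{jk}|^2\to\alpha_j'$ as $|k|\to\infty$ for each $j$. Then*

$$\|Eg-f\|^2=(4\pi^2\mu)^{\eta-1/2}\Big\{\Big(\sum_k\alpha_k+\sum_j\alpha_j'\Big)\int_{-\infty}^\infty\frac{|x|^{4-2\eta}}{(1+x^2)^2}dx+o(1)\Big\}. \tag{31}$$

Each $\hat y_\xi$ has variance $\sigma^2/N$. By (5) and (6), the integrated variance is

$$(1+O(T^{-1}))\frac{\sigma^2}N\sum_{\xi\in\Lambda}(1+4\pi^2\mu|\xi|^2)^{-2}+O(T^{-2}).$$

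The sum is asymptotic to $(4\pi\mu)^{-1}$, because $\mu\to0$ and $n^2\mu\to\infty$.

Next, $E\hat y_\xi=f^{(n)}_\xi$, so that

$$\|Eg-f^{(n)}\|^2=\sum_{\xi\in\Lambda\setminus\{0\}}|f^{(n)}_\xi|^2\,\frac{\mu_\xi^2+O(N^{-2})}{(\mu_\xi+\gamma_\xi)^2}.$$

By (6), this is $1+O(T^{-1})$ times the expression (29) formed for $f^{(n)}$. The square root of (29) is a seminorm bounded by $\|\cdot\|$, and (30) follows.

Under the further assumptions, for $(j,k)\in\Lambda$,

$$f^{(n)}_{jk}-f_{jk}=\sum_{l\ne0}f_{(j,k)+nl}=O\big(n^{-\eta}\{(1+|j|)^{-\eta}+(1+|k|)^{-\eta}\}\big).$$

Adding the frequencies outside $\Lambda$, we get $\|f-f^{(n)}\|^2=O(n^{1-2\eta})=o(\mu^{\eta-1/2})$.

In (29), fix $k$, sum over $|j|\ge|k|$, and divide by $(4\pi^2\mu)^{\eta-1/2}$. The result is a Riemann sum tending to $\alpha_k$ times the integral in (31), and it is $O((1+|k|)^{-2\eta})$ uniformly in $\mu$. The terms with $|j|<|k|$ are treated in the same way. Dominated convergence gives (31), and the theorem is proved.

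Thus, when $\mu\to0$ and $T\to\infty$, the variance formula of [13] is correct for the truncated spline if and only if $\log K=o(N\lambda)$. The same is true of its bias formula when the constant in (31) is positive.

We return to (2) and evaluate the boundary effect on a curved domain. Write $\partial_n$ for the outward normal derivative.

**COROLLARY 1.** *Assume* (R) *or* (F). *Let $\Omega$ be a plane domain of class $C^2$, let $p$ be continuous on $\bar\Omega$, and let $f\in C^2(\bar\Omega)$. Suppose that*

$$L=\frac12\int_{\partial\Omega}(\partial_nf)^2p^{-3/2}>0.$$

*If $\mu\to0$ and $T\to\infty$, then*

$$E\|g-f\|^2=(1+o(1))\Big\{\frac{\sigma^2|\Omega|}{4\pi N\mu}+L\mu^{3/2}\Big\}. \tag{32}$$

*If instead $L=0$, the same holds with $L\mu^{3/2}$ replaced by $\mu^2\|\Delta f/p\|^2$.*

By Theorem 2 we need only evaluate $\|b\|$, where $b=f-f_\mu$. If $L=0$, then $f$ is in the domain of $A$, and

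$$b/\mu=(1+\mu p^{-1}A)^{-1}(p^{-1}Af).$$

This tends to $-\Delta f/p$ in $L^2$, since $p^{-1}A$ is self-adjoint and nonnegative in $L^2(p\,dx)$.

In general, put $\mathcal F(u,v)=\mu D(u,v)+\int puv$. Then

$$\mathcal F(b,v)=\mu\int_{\partial\Omega}v\,\partial_nf-\mu\int v\,\Delta f,\qquad\int_{\partial\Omega}v^2\le C\mu^{-1/2}\mathcal F(v,v),$$

the second relation being the trace inequality. Given a small $\epsilon>0$, choose smooth functions $q>0$ and $\zeta$ with $|q^2-p|\le\epsilon$ on $\bar\Omega$ and $|\zeta-\partial_nf|\le\epsilon$ on $\partial\Omega$. Let $\rho\in C^2(\bar\Omega)$ be positive in $\Omega$ and equal to the distance from $\partial\Omega$ near the boundary. Set

$$b'=\mu^{1/2}\,\zeta q^{-1}\exp(-q\rho/\mu^{1/2}).$$

For fixed $\epsilon$, differentiation gives $\partial_nb'=\zeta+O(\mu^{1/2})$ on $\partial\Omega$ and $\mu\Delta b'=q^2b'+O(\mu)$ in $\Omega$. Integration along normals gives

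$$\mu^{-3/2}\|b'\|^2\to\frac12\int_{\partial\Omega}\zeta^2q^{-3}.$$

Green's formula then shows that

$$|\mathcal F(b-b',v)|\le\{C_f\,\epsilon\mu^{3/4}+O(\mu)\}\,\mathcal F(v,v)^{1/2},$$

with $C_f$ independent of $\epsilon$. Take $v=b-b'$, and let $\mu\to0$ and then $\epsilon\to0$. We obtain $\mu^{-3/2}\|b\|^2\to L$, which proves the corollary.

Under the assumptions of Corollary 1 with $L>0$, consider choices of $\lambda$ and $\delta$ for which $\mu\to0$. By (32) and the lower bound in the proof of Theorem 1, the smallest error is asymptotic to

$$\frac53\Big(\frac{3L}2\Big)^{2/5}\Big(\frac{\sigma^2|\Omega|}{4\pi N}\Big)^{3/5},\qquad\text{attained when}\quad\mu\sim\mu^*=\Big(\frac{\sigma^2|\Omega|}{6\pi LN}\Big)^{2/5}.$$

For a given resolution, some such choice of $\lambda$ reaches the order $N^{-3/5}$ if and only if $\log(h/\delta)=O(N^{3/5})$. If $L=0$ and $f$ is not constant, the best order is $N^{-2/3}$, and the condition becomes $\log(h/\delta)=O(N^{2/3})$. These are the orders $n^{-6/5}$ and $n^{-4/3}$ of [13], now with the exact range of resolutions in which they can be achieved.

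None of the estimates requires a lower bound on $\lambda$. Under (F) with $\delta<c_0h/2$ the discs are disjoint. As $\lambda\downarrow0$, the spline then tends in $H^1$ to the function of least Dirichlet integral that equals $y_j$ on the $j$th disc, and the results carry over to this interpolant. For Lipschitz $f$ and $\delta=N^{-a}$ with $a>1/2$, its integrated mean square error is asymptotic to $\sigma^2|\Omega|/((2a-1)\log N)$. In the setting of (32), the choice $\delta=h\exp(-2\pi N\mu^*)$ gives it the same leading error as the best smoothing spline above.
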